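# OPTIMAL EXPONENTS OF PURE DYNAMIC PROGRAMMING FOR THE MULTIPLICATIVE AND QUADRATIC KNAPSACK SHARING PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract* Kataoka and Yamada gave two algorithms for knapsack sharing with $K$ agents, both based on *dynamic programming* (DP): an FPTAS whose running time grows as $\epsilon^{-K}$, and an exact algorithm whose running time grows as $U^K$, where $U$ bounds the total profit of each agent. For their *multiplicative* and *quadratic* problems, we determine how far these exponents can be lowered by *pure* DP, that is, by recursions that apply only minimum and addition to the weights. We give an FPTAS that runs in time $\epsilon^{-3/2}$ times a polynomial in the input size, for any number of agents. We prove that no pure DP has a smaller exponent for any fixed $K\ge3$. For exact pure DP, up to polynomial factors in the number of items, the optimal exponent of $U$ in the number of operations is $9/5$ when $K=3$. For fixed $K\ge4$, it is $\lceil K/2\rceil$ for the multiplicative problem and $\min\{\lceil K/2\rceil,3\}$ for the quadratic one. The lower bounds need no complexity hypothesis, but they apply only to pure DP.

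**Keywords:** Combinatorial optimization, knapsack sharing problem, FPTAS, pure dynamic programming, lower bound

## 1. Introduction

Suppose that $K$ agents share a knapsack of capacity $C$. Agent $k$ owns a set $N_k$ of $n_k$ items, and item $j\in N_k$ has weight $w_{kj}$ and profit $p_{kj}$. The sets $N_k$ are disjoint. For a set $S$ of items, let $w(S)$ be its weight and $z_k(S)$ the profit of $S\cap N_k$. Given a welfare function $\phi$, Kataoka and Yamada [10] studied the problem

$$\text{Maximize}\quad \phi(S):=\phi(z_1(S),\dots,z_K(S))\qquad\text{subject to}\quad w(S)\le C.$$

Besides the classical max-min objective, they singled out two cases, which we state for $K$ agents.

- *Multiplicative knapsack sharing problem* (MKSP): $\phi(z)=z_1z_2\cdots z_K$, the Nash product.
- *Quadratic knapsack sharing problem* (QKSP): $\phi(z)=z_1^2+z_2^2+\dots+z_K^2$.

Their algorithms build one DP table per agent and then inspect all combinations of entries. This costs $O(U^K)$ in the exact algorithm and $O(n_1^3\cdots n_K^3/\epsilon^K)$ in the *fully polynomial time approximation scheme* (FPTAS). They list a faster FPTAS as the first of their open problems.

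General approximation schemes for nonlinear objectives are given in [2, 13]. For MKSP and QKSP, the best dependence on $\epsilon$ that we can obtain from existing work uses separability. After taking logarithms or squares, the agents' tables can be merged by $(\min,+)$-convolutions of length proportional to $1/\epsilon$, which gives the exponent 2. Such convolutions were recently shown to be computable in truly subquadratic time [1], with consequences for knapsack approximation [3]. The smallest convolution exponent we have seen reported is 1.834 [14, Lemma 3.9].

In Section 3, we reach the exponent $3/2$ without convolution. We write the contribution of each new agent as an upper envelope of about $\epsilon^{-1/2}$ expressions, each of which an ordinary knapsack recursion can handle. The scheme is quadratic in the number of items, so the gain occurs when $1/\epsilon$ is large compared with that number.

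In Section 4, we prove that $3/2$ is optimal for pure DP, and we also find the optimal exponents for exact solution. The model is defined in Section 2 and covers the method of [10]. Table 1 collects the results.

**Table 1: Optimal exponents of pure DP for fixed $K$**

| | Bound in [10] | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|---|
| $1/\epsilon$, both problems | $K$ | $1$ | $3/2$ | $3/2$ |
| $U$, exact MKSP | $K$ | $1$ | $9/5$ | $\lceil K/2\rceil$ |
| $U$, exact QKSP | $K$ | $1$ | $9/5$ | $\min\{\lceil K/2\rceil,3\}$ |

Lower bounds for pure DP go back to Jerrum and Snir [7]; see [8] for a survey and [11] for recent work. Jukna and Seiwert [9] proved such bounds for approximation. From this literature we take the method of cutting two computations at a common gate and exchanging their parts. What is new here is the analysis of gates that divide an agent's items between the parts. The curvature of $\phi$ limits how many solutions such a gate can serve, and this produces the fractional exponents.

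Section 5 lists remaining questions. The Appendix constructs the profits of the hard instances.

## 2. Assumptions and Pure DP

*Assumptions:*

A$_1$. $K\ge2$, each $N_k$ is nonempty, and all profits are positive integers.

A$_2$. $\phi$ is the welfare function of MKSP or of QKSP.

A$_3$. $U\ge2$ is an integer with $U\ge\bar U_k:=\sum_{j\in N_k}p_{kj}$ for all $k$.

A$_4$. $0\le\epsilon\le1/2$.

Put $n:=\sum_kn_k$. For a target $\tau>0$, define
$$W_\tau(w):=\min\{w(S)\mid \phi(S)\ge\tau\}.$$
The optimal welfare is at least $\tau$ if and only if $W_\tau(w)\le C$. We regard the weights as variables in $[0,\infty]$, where $\infty$ marks an unavailable item.

A *circuit* is an acyclic network whose inputs are the weights and constants from $[0,\infty]$. Each gate returns the minimum or the sum of two earlier values, and the *size* is the number of gates. A circuit with output $F$ is an *$\epsilon$-circuit* for $\tau$ if
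$$W_{(1-\epsilon)\tau}(w)\le F(w)\le W_\tau(w)\quad\text{for all }w.\tag{2.1}$$
It is *exact* if $\epsilon=0$. An exact circuit is an $\epsilon$-circuit for every $\epsilon$.

This is our model of pure DP. The wiring may depend arbitrarily on the profits, $\tau$ and $\epsilon$. Thus any sorting, scaling or grouping of profits is free, and different agents' items may be interleaved. The method of [10] gives circuits when its final comparisons with $C$ are replaced by a minimum over the combinations whose welfare is large enough.

A *randomized* $\epsilon$-circuit is a distribution on circuits for which the left inequality of (2.1) always holds, and the right one holds with probability at least $1/2$ for each $w$. Its size is the largest size that occurs.

For fixed $K$, let $\alpha(K)$ be the infimum of the numbers $a$ for which $\epsilon$-circuits of size $(n\log U)^{O(1)}\epsilon^{-a}$ exist for all profits, targets and $\epsilon>0$. Let $\beta(K)$ be the infimum of the numbers $b$ for which exact circuits of size $n^{O(1)}U^b$ always exist. These are the exponents in Table 1.

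A lower bound for $K$ agents also holds for $K+1$. Indeed, add an agent with one item of profit 1, and fix its weight to $0$ for MKSP or to $\infty$ for QKSP. This leaves every $W_\tau$ unchanged.

We use two standard *divisor bounds* [4, Theorems 315 and 338]. A positive integer of size $U^{O(1)}$ has $U^{o(1)}$ factorizations into a bounded number of factors, and $U^{o(1)}$ representations as a sum of two squares.

## 3. Faster FPTAS and Exact DP

### 3.1. Linearization

We add the agents one at a time, using the following notation for $\lambda>0$.

| | $y_0$ | $y\circ z$ | $G_\lambda(y)$ | $H_\lambda(u)$ | $\lambda^*(y,z)$ |
|---|---|---|---|---|---|
| QKSP | $0$ | $y+z^2$ | $y/(2\lambda)$ | $2\lambda u-\lambda^2$ | $z$ |
| MKSP | $1$ | $yz$ | $-\lambda/y^2$ | $2\sqrt{\lambda\max\{u,0\}}$ | $y^2z/2$ |

Define $y_0(S):=y_0$ and $y_k(S):=y_{k-1}(S)\circ z_k(S)$, so that $y_K(S)=\phi(S)$. The next lemma shows that $y\circ z$ can be recovered from the single number $z+G_\lambda(y)$, even if $\lambda$ is chosen coarsely.

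**Lemma 3.1.** *Let $y,z\ge0$, with $y>0$ for MKSP, and let $0<\delta\le1/4$.*

*(i) If $u\le z+G_\lambda(y)$, then $H_\lambda(u)\le y\circ z$.*

*(ii) If $z>0$, $(1-\sqrt\delta)\lambda^*\le\lambda\le\lambda^*$ and $u\ge z+G_\lambda(y)-\delta(z+|G_\lambda(y)|)$, then $H_\lambda(u)\ge(1-4\delta)(y\circ z)$.*

*Proof:* For QKSP and MKSP, respectively,
$$2\lambda(z+G_\lambda(y))-\lambda^2=y+z^2-(z-\lambda)^2,$$
$$4\lambda(z+G_\lambda(y))=(yz)^2-(yz-2\lambda/y)^2.$$
Since $H_\lambda$ is non-decreasing, (i) follows.

In (ii), for QKSP we obtain
$$H_\lambda(u)\ge y+z^2-\delta z^2-\delta(2\lambda z+y)\ge(1-3\delta)(y+z^2).$$
For MKSP, we have $|G_\lambda(y)|\le z/2$ and $4\lambda\le2y^2z$. Hence $4\lambda u\ge(1-\delta)(yz)^2-3\delta(yz)^2$, and we take square roots. $\square$

### 3.2. Scaling and approximation algorithm

Let $\epsilon>0$ and $V:=\max\{2,\phi(\bar U_1,\dots,\bar U_K)\}$. As has been usual since [6], we round profits and keep weights exact. For a power $\gamma<1$ of $1/2$, consider the floating-point grid
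$$E(\gamma):=\{i\gamma2^e\mid i,e\in\mathbb Z,\ |i|\le2/\gamma,\ e\ge-3\}\cap[-2V^3,2V^3].$$
It has $O(\gamma^{-1}\log V)$ points. Let $\lfloor u\rfloor_\gamma$ be the largest of them not exceeding $u$. Then
$$0\le u-\lfloor u\rfloor_\gamma\le\gamma\max\{1/8,|u|\}\qquad\text{for }|u|\le V^3.\tag{3.1}$$

Let $\delta$ be the largest power of $1/4$ that is at most $\epsilon/(5K)$. Let $\gamma_k$ be the largest power of $1/2$ that is at most $\delta/(2n_k+2)$. Put
$$Y:=\{y_0\}\cup(E(\delta)\cap[1/2,V]),\qquad\Lambda:=E(\sqrt\delta)\cap[1/8,V^3].$$

The tables $T_k$ below are indexed by $Y$, and the tables $D_j$ by $E(\gamma_k)$. The update $A\Leftarrow B$ means $A\leftarrow\min\{A,B\}$. It is skipped if the index on the left is undefined or outside its table.

**Algorithm** Envelope_DP

*Input:* Item data, $C$ and $\epsilon$. *Output:* A set of weight at most $C$.

1. Set $T_0[y_0]\leftarrow0$, and set the other entries of $T_0$ to $\infty$.
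2. For $k=1,\dots,K$, initialize $T_k$ to $T_{k-1}$ for QKSP and to $\infty$ for MKSP. Then do the following for each $\lambda\in\Lambda$.
   - (a) Fill $D_0,\dots,D_{n_k}$ with $\infty$. For all $y\in Y$, do $D_0[\lfloor G_\lambda(y)\rfloor_{\gamma_k}]\Leftarrow T_{k-1}[y]$.
   - (b) For $j=1,\dots,n_k$ and all $u$, do $D_j[u]\Leftarrow D_{j-1}[u]$ and $D_j[\lfloor u+p_{kj}\rfloor_{\gamma_k}]\Leftarrow D_{j-1}[u]+w_{kj}$.
   - (c) For all $u$, do $T_k[\lfloor H_\lambda(u)\rfloor_\delta]\Leftarrow D_{n_k}[u]$.
3. Find the largest $y$ with $T_K[y]\le C$, and recover its set by backtracking. If there is no such $y$, output the empty set.

### 3.3. Proof of FPTAS

**Theorem 3.1.** *For MKSP and QKSP with any number of agents, Envelope_DP finds a $(1-\epsilon)$-approximate solution in*
$$O\Big((K/\epsilon)^{3/2}\log^2V\sum_{k=1}^Kn_k^2\Big)$$
*arithmetic operations, where $\log V=O(K\log U)$. For every target, it yields an $\epsilon$-circuit whose size obeys the same bound.*

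*Proof:* (Complexity) We have $|\Lambda|=O(\delta^{-1/2}\log V)$. For each $k$ and $\lambda$, there are $O(n_k^2\delta^{-1}\log V)$ updates. The index maps are monotone, so they can be evaluated by merging sorted lists. Square roots are avoided by comparing squares. All numbers have polynomial length.

(Feasibility) By induction on $j$, each finite $D_j[u]$ equals $T_{k-1}[y]+w(A)$ for some $y$ and some subset $A$ of the first $j$ items of $N_k$ with $u\le z_k(A)+G_\lambda(y)$. By Lemma 3.1(i) and induction on $k$, each finite $T_k[y]$ is therefore the weight of a set $S\subseteq N_1\cup\dots\cup N_k$ with $y_k(S)\ge y$.

(Accuracy) Fix $S$ with $\phi(S)>0$. We claim that for each $k$, some $y\in Y$ satisfies
$$(1-5\delta)^ky_k(S)\le y\le y_k(S),\qquad T_k[y]\le w(S\cap(N_1\cup\dots\cup N_k)).$$
This holds for $k=0$. Let $y$ be the index for $k-1$, and put $z:=z_k(S)$. The case $z=0$ occurs only for QKSP and is covered by the initialization of $T_k$.

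If $z\ge1$, then $\lambda^*(y,z)\in[1/8,V^3]$. By (3.1), $\lambda:=\lfloor\lambda^*\rfloor_{\sqrt\delta}$ belongs to $\Lambda$ and satisfies the condition of Lemma 3.1(ii). Put $B:=z+|G_\lambda(y)|$, so that $1\le B\le2V$.

Follow the choices of $S$ through (a) and (b). At most $n_k+1$ roundings occur. While the accumulated error is at most $B$, each number to be rounded has absolute value at most $2B\le V^3$, and so loses at most $2\gamma_kB$. The total error is thus at most $\delta B$.

By Lemma 3.1 and (3.1), the index reached in (c) lies between $(1-5\delta)(y\circ z)$ and $y\circ z$. It belongs to $Y$, because $(1-5\delta)^ky_k(S)\ge1-\epsilon\ge1/2$. This proves the claim.

Taking $S$ optimal gives the approximation ratio; the case of optimal value zero is trivial. The claim and the feasibility statement also show that $\min\{T_K[y]\mid y\ge(1-\epsilon)\tau\}$ satisfies (2.1). $\square$

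### 3.4. Exact solution

**Proposition 3.1.** *For fixed $K$, there are exact circuits of the following sizes:*

*(i) $O(nU+U^{\lceil K/2\rceil})$ for both problems;*

*(ii) $O(nU+U^3)$ for QKSP;*

*(iii) $n^2U^{9/5+o(1)}$ for both problems when $K=3$.*

*Proof:* Let $w_k^*(z)$ be the least weight with which agent $k$ obtains profit at least $z$, as in [10]. The usual recursion computes these values for all $k$ and $0\le z\le U$ with $O(nU)$ gates.

(i) We meet in the middle, as in [5]. Divide the agents into two groups of at most $\lceil K/2\rceil$. List each group's profit vectors in order of partial welfare, together with the sums of their $w_k^*$ values. The vectors of the second list that complete a given vector of the first to welfare at least $\tau$ form a suffix. Suffix minima therefore suffice.

(ii) Index a table by the partial sum of squares. Each agent requires $O(U^2)$ entries with $O(U)$ transitions each.

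(iii) Put $\epsilon:=U^{-6/5}$ and $\tau':=\tau/(1-\epsilon)$. Theorem 3.1 gives a circuit of size $O(n^2U^{9/5}\log^2U)$ with $W_\tau\le F\le W_{\tau'}$. Then $W_\tau$ is the minimum of $F$ and the sums $\sum_kw_k^*(z_k)$ over the integer vectors $z\in[0,U]^3$ with $\tau\le\phi(z)<\tau'$.

We may assume $\tau\le\phi(U,U,U)$. For MKSP, these vectors have $O(\epsilon U^3)$ welfare values, each attained $U^{o(1)}$ times. For QKSP, they have $O(\epsilon U^2)$ values, each attained at most $U^{1+o(1)}$ times. In both cases there are at most $U^{9/5+o(1)}$ vectors. $\square$

For $K=2$, we may apply (i) to tables whose profits are rounded down on a grid $E(\gamma)$ with $\gamma=\Theta(\epsilon/n)$. This gives $\alpha(2)\le1$.

## 4. Lower Bounds for Pure DP

In this section, $K$ is fixed and $P$ is a sufficiently large even integer. Implied constants depend only on $K$.

### 4.1. Hard instances

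The following lemma is proved in the Appendix.

**Lemma 4.1.** *There are an absolute constant $c_0$, an integer $t=\Theta(\log P)$, and a list of $\nu:=12t$ integers in $(P/2,P]$ with the following property. For every sublist with at least $t$ entries, the sum of a uniformly random subset of that sublist takes any given value with probability at most $c_0/P$.*

Give each agent $\nu$ items with these profits, and put $U:=\nu P$. Probabilities below refer to a uniformly random set $S$ of items. Call $S$ *regular* if it contains at least $3t$ items of every agent. This has probability $1-o(1)$, and it implies $z_k(S)\in[U/8,U]$ for all $k$.

To treat both problems together, put $\psi(z):=U\ln z$ for MKSP and $\psi(z):=z^2/U$ for QKSP. Then $\Psi(S):=\sum_k\psi(z_k(S))$ is an increasing function of $\phi(S)$. On $[U/16,2U]$, the sign of $\psi''$ is constant, and
$$\frac18\le\psi'\le16,\qquad\frac1{4U}\le|\psi''|\le\frac{256}U.\tag{4.1}$$

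A *layer of width $s$*, where $0<s\le1/20$, is a nonempty family $\mathcal H$ of regular sets on which $\Psi$ varies by at most $s$. Its target $\tau$ is the minimum of $\phi$ on $\mathcal H$, and $\sigma$ denotes the minimum of $\Psi$. If $\epsilon\le s/(KU)$, then every set $A$ of items satisfies
$$\phi(A)\ge(1-\epsilon)\tau\ \Longrightarrow\ \Psi(A)\ge\sigma-s.\tag{4.2}$$
This follows from $U\ln(1-\epsilon)\ge-2\epsilon U$ for MKSP, and from $\sigma\le KU$ for QKSP.

### 4.2. Decomposition of a circuit

Fix a layer and a randomized $\epsilon$-circuit for its target, with $\epsilon\le s/(KU)$.

**Derivations.** A *derivation* is a tree obtained by unfolding a circuit from its output, keeping one input of each minimum gate and both inputs of each addition gate. We discard derivations that contain the constant $\infty$. The output is the minimum, over all derivations, of the sum of the leaves.

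Let $A$ be the set of items appearing in a derivation. Give these items weight $0$ and all others weight $\infty$. The output is then finite, so (2.1) and (4.2) yield
$$\phi(A)\ge(1-\epsilon)\tau,\qquad\Psi(A)\ge\sigma-s.\tag{4.3}$$

For $S\in\mathcal H$, give the items of $S$ weight $1$ and all others weight $\infty$. With probability at least $1/2$ over the circuit, the output is at most $|S|$. In that event, some derivation uses only items of $S$ and has at most $|S|$ item leaves. Removing an item from $S$ lowers $\Psi$ by at least $P/16>2s$. By (4.3), this derivation contains each item of $S$ exactly once.

By averaging, we can fix one circuit that has such derivations for at least half of the sets in $\mathcal H$. We keep only those sets, and fix one derivation for each.

**Parts and pieces.** A set *touches* agent $k$ if it contains at least $t$ items of $N_k$. Put $m:=\lfloor K/2\rfloor$. In the derivation of $S$, choose a lowest node whose items touch more than $m$ agents. It is an addition gate, and the item sets $A_1,A_2$ of its two subtrees each touch at most $m$ agents. Let $A_3:=S\setminus(A_1\cup A_2)$. We divide $S$ into *parts* $S_i$ as follows.

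- *Type I:* If $A_3$ touches more than $m$ agents, the parts are $A_1\cup A_2$ and $A_3$. Both touch more than $m$ agents.
- *Type II:* Otherwise, the parts are $A_1,A_2,A_3$. Each touches at most $m$ agents.

A *piece* is a pair $(i,k)$ such that $S_i$ touches agent $k$. Its *value* is $z_k(S_i)$, and the list of these values is the *piece vector* of $S$. By regularity, every agent has a piece. An agent with more than one piece is *split*.

**Classes.** Put $\eta:=P/(512K)$. Two sets belong to the same *class* if they have the same chosen gate, the same type, the same pieces, and the same integers $\lfloor z_k(S_i)/\eta\rfloor$ for all $i$ and $k$. There are $O(\nu^{3K})$ classes per gate.

For $S,S'$ in one class, the *hybrid* $(S\setminus S_i)\cup S_i'$ is the item set of a derivation. It is obtained by exchanging a subtree at the common gate, or the portion of the tree above that gate. Hence every hybrid satisfies (4.3).

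Suppose that $S_i'$ and $S\setminus S_i$ had a common item. Every agent $k$ would receive at most $z_k(S)+\eta$ in the hybrid, and the owner of the common item at most $z_k(S)+\eta-P/2$. By (4.1), the hybrid would have
$$\Psi\le\sigma+s+16K\eta-P/16<\sigma-s,$$
a contradiction. Therefore the unions $X_i:=\bigcup S_i$, taken over the class, are pairwise disjoint. Add all unused items to $X_1$. The $X_i$ now partition the items, and $S_i=S\cap X_i$ throughout the class.

**Slices.** A *slice* is obtained from a class by fixing $S\cap X_i\cap N_k$ for every pair $(i,k)$ that is not a piece. For the sets of a slice and their hybrids, $z_k$ is a constant plus the sum of the values of agent $k$'s pieces. All these profits lie in the range of (4.1).

**Lemma 4.2.** *Suppose that, for every $d$, each slice with $d$ pieces has at most $\mu U^d$ distinct piece vectors. Then the circuit has size $\Omega(\Pr[\mathcal H]/(\mu\nu^{6K}))$.*

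*Proof:* Fix a class, and condition a uniformly random $S$ on its intersections with the sets $X_i\cap N_k$ that do not correspond to pieces. This selects one slice. The other $d$ sets $X_i\cap N_k$ are disjoint and have at least $t$ items each. By Lemma 4.1, any given vector of profits on them has conditional probability at most $(c_0/P)^d$.

Thus the class has probability at most $\mu(c_0\nu)^d=O(\mu\nu^{3K})$. The classes cover half of $\mathcal H$, and each gate has $O(\nu^{3K})$ of them. $\square$

**Lemma 4.3.** *Within a slice, the value of any piece is determined by the values of the other pieces of the same part.*

*Proof:* Otherwise, two sets differ in exactly one piece of some part. In the set with the larger value, replace this part by that of the other set. This lowers $\Psi$ by at least $1/8>2s$, contrary to (4.3). $\square$

These lemmas already settle $K=2$. The values of $\Psi$ on regular sets lie in an interval of length $O(U)$, so some layer of width $1/20$ has probability $\Omega(1/U)$. In either type, at least two parts have pieces, and Lemma 4.3 gives $\mu=O(U^{-2})$. Hence the size is $\Omega(U/\nu^{12})$ whenever $\epsilon\le1/(40U)$. It follows that $\alpha(2),\beta(2)\ge1$.

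### 4.3. The case of $K=3$

A single family of instances gives both the approximate and the exact bound.

**Proposition 4.1.** *For $K=3$ and either problem, the profits of Subsection 4.1 admit a target for which every randomized $\epsilon$-circuit with $0\le\epsilon\le U^{-6/5}/3$ has size $\Omega(U^{9/5}/\log^{24}U)$.*

*Proof:* Put
$$s:=U^{-1/5},\qquad R:=\sqrt{sU}=U^{2/5},\qquad L:=1/(\nu^3s).$$

(Choice of the layer) Call a regular set with profits $z$ *generic* if
$$|\psi'(z_k)v+\psi'(z_l)v'|>\nu s\tag{4.4}$$
for all $k\ne l$ and all integer pairs $(v,v')\ne(0,0)$ with $|v|\le L$. For $v=0$, this follows from (4.1).

Fix $v\ne0$ and $z_l\in[U/8,U]$. On $[U/8,U]$, the function $x\mapsto v\psi'(x)/\psi'(z_l)$ is monotone. Its absolute value is $O(|v|)$, and its derivative has absolute value $\Omega(|v|/U)$. It is therefore within $8\nu s$ of an integer for only
$$O(|v|)\cdot O(1+\nu sU/|v|)=O(\nu sU)$$
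integers $x$. Summing over $v$, we find that (4.4) fails for $O(L\nu sU)=O(U/\nu^2)$ values of $z_k$.

By Lemma 4.1 and the independence of the agents, a random set is regular but not generic with probability $O(1/\nu)$. Hence there is a layer $\mathcal H$ of width $s$ that consists of generic sets and has $\Pr[\mathcal H]=\Omega(s/U)$. We use its target, and note that $\epsilon\le s/(3U)$.

We shall show that every slice has $O(\nu^6U^{d-3})$ piece vectors.

(Type II) Here $m=1$, so each of the three parts has exactly one piece. Thus $d=3$, and by Lemma 4.3 there is only one piece vector.

(Type I: division into cells) Both parts touch at least two agents. The set $J$ of split agents is therefore nonempty, $d=3+|J|$, and each part touches at most one unsplit agent. For $k\in J$, let $a_k,b_k$ be the values of its two pieces, so that $z_k=a_k+b_k$.

Take $S,S'$ in the slice. Subtract the $\Psi$-values of their two hybrids from $\Psi(S)+\Psi(S')$. By (4.3), the result is at most $4s$. The unsplit agents cancel, and agent $k\in J$ contributes
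$$\psi(a_k+b_k)+\psi(a_k'+b_k')-\psi(a_k'+b_k)-\psi(a_k+b_k').$$
The mean value theorem gives points $\xi_k\in[U/16,2U]$ with
$$\sum_{k\in J}\psi''(\xi_k)(a_k'-a_k)(b_k'-b_k)\le4s.\tag{4.5}$$

Let $\omega\in\{-1,1\}$ be the sign of $\psi''$. Following Minty's parametrization of monotone sets [12], consider the vector $b-\omega a\in[-U,2U]^J$. Partition its range into $O((U/R)^{d-3})$ cubes of side $R$. The sets of the slice that fall into one cube form a *cell*.

If $S,S'$ are in one cell, then $b'-b=\omega(a'-a)+e$ with all $|e_k|\le R$. The $k$th term of (4.5) is at least
$$\tfrac12|\psi''(\xi_k)|\big((a_k'-a_k)^2-e_k^2\big).$$
By (4.1) and $R^2=sU$, the values of all pieces of split agents differ by $O(R)$.

The same is true for an unsplit agent. If its value in $S'$ is smaller than in $S$ by $\Delta\ge0$, exchanging its part gives a hybrid with $\Psi\le\Psi(S)+O(R)-\Delta/8$. Then (4.3) forces $\Delta=O(R)$.

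(Type I: counting within a cell) Fix $S^\circ$ in the cell, and put $c_k:=\psi'(z_k(S^\circ))$. All sets of the cell and their hybrids have profits within $O(R)$ of $z(S^\circ)$. On them, $\Psi$ equals a constant plus $c\cdot z$, up to an error $O(R^2/U)=O(s)$.

For $S,S'$ in the cell and a part $i$, let $v:=z(S_i')-z(S_i)$. This vector is zero at agents that part $i$ does not touch. The two hybrids have profits $z(S)+v$ and $z(S')-v$. Applying (4.3) to both gives $|c\cdot v|=O(s)$, which is less than $\nu s$ for large $P$.

Suppose that part $i$ has $d_i\ge2$ pieces. Fix the values of all but two, which belong to agents $k$ and $l$. There are $O(R^{d_i-2})$ ways to do so. Since $S^\circ$ is generic, any two distinct completions differ by more than $L$ at agent $k$. As $L\le R$, there are $O(R/L)$ completions.

Part $i$ thus has $O(R^{d_i-1}/L)$ vectors of values, and the cell has $O(R^{d-2}/L^2)$ piece vectors. Summing over the cells, we obtain
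$$O(U^{d-3}R/L^2)=O(\nu^6U^{d-3}).$$

Finally, Lemma 4.2 with $\mu=O(\nu^6U^{-3})$ gives the size bound $\Omega(sU^2/\nu^{24})$. $\square$

### 4.4. The case of $K\ge4$

**Proposition 4.2.** *For MKSP with $K\ge4$, and for QKSP with $K\in\{4,5\}$, the profits of Subsection 4.1 admit a target for which every randomized exact circuit has size at least $U^{\lceil K/2\rceil-o(1)}$.*

*Proof:* We choose a layer of width $1/20$ with probability $\Omega(U^{-m})$, and show that every slice has at most $U^{d-K+o(1)}$ piece vectors. Lemma 4.2 then gives the bound $U^{K-m-o(1)}$, as required.

Each part touches at most $m$ unsplit agents. This is immediate in Type II. In Type I, the other part touches at least $m+1$ agents, which leaves at most $K-m-1\le m$.

For $S,S'$ in a slice and a part $i$, write $z:=z(S)$, $z':=z(S')$ and $v:=z(S_i')-z(S_i)$. Exactness and (4.3) give
$$\phi(z+v)\ge\tau,\qquad\phi(z'-v)\ge\tau.\tag{4.6}$$
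For an unsplit agent, the numbers $z_k+v_k$ and $z_k'-v_k$ are $z_k$ and $z_k'$ in some order.

(MKSP) Put $\rho:=1/(4U^m)$. Regular sets have welfare in $[(U/8)^K,U^K]$. Some layer of probability $\Omega(\rho)$ therefore has all its welfare values in $[\tau,(1+\rho)\tau]$.

Within a slice, fix the total profit of every split agent. There are at most $U^{d-K}$ choices. For two sets with the same choice, multiplying the inequalities (4.6) gives
$$1\le(1+\rho)^2\prod_{k\text{ split}}(1-v_k^2/z_k^2).$$
All factors are positive, and $(1+\rho)^2(1-U^{-2})<1$ because $m\ge2$. Hence $v_k=0$ for all split agents. This holds for every part, so the values of all their pieces are determined.

Now let $\pi(S)\le U^m$ be the product of $z_k(S)$ over the unsplit agents touched by part $i$. By (4.6), $\phi(S)\pi(S')/\pi(S)\ge\tau$. Therefore
$$\pi(S')\ge\pi(S)/(1+\rho)>\pi(S)-1.$$
By symmetry and integrality, $\pi(S')=\pi(S)$. The divisor bound leaves $U^{o(1)}$ choices for the unsplit agents of each part.

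(QKSP) Here $m=2$. Welfare values are integers at most $KU^2$, so some layer of probability $\Omega(U^{-2})$ has constant welfare $\tau$.

Within a slice, fix the differences between the values of each agent's pieces. There are $O(U^{d-K})$ choices. For two sets with the same choice, all pieces of agent $k$ change by a common amount. If this agent has $r_k$ pieces and is touched by part $i$, then $z_k'-z_k=r_kv_k$. Adding the inequalities (4.6), we obtain
$$0\le2\sum_kv_k(v_k+z_k-z_k')=-2\sum_k(r_k-1)v_k^2.$$
Again, the values of all pieces of split agents are determined.

By (4.6), the sum of $z_k^2$ over the unsplit agents of part $i$ is then the same for $S$ and $S'$. There are at most two such agents, so the divisor bound leaves $U^{o(1)}$ choices for each part. $\square$

We can now state the main result.

**Theorem 4.1.** *For both MKSP and QKSP,*
$$\alpha(2)=\beta(2)=1,\qquad\alpha(K)=3/2\quad(K\ge3),\qquad\beta(3)=9/5.$$
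*For $K\ge4$, $\beta(K)=\lceil K/2\rceil$ for MKSP, and $\beta(K)=\min\{\lceil K/2\rceil,3\}$ for QKSP. The lower bounds hold for randomized circuits and for instances with $O(\log U)$ items.*

*Proof:* Section 3 gives the upper bounds, and Subsection 4.2 gives the lower bounds for $K=2$.

For small $\epsilon>0$, choose the largest even $P$ with $\epsilon\le U^{-6/5}/3$. Then $U=\Theta(\epsilon^{-5/6})$, and both $n$ and $\log U$ are $O(\log(1/\epsilon))$. Proposition 4.1 gives the size bound
$$\Omega\big(\epsilon^{-3/2}/\log^{24}(1/\epsilon)\big),$$
so $\alpha(3)\ge3/2$. The same proposition with $\epsilon=0$ gives $\beta(3)\ge9/5$. The remaining bounds follow from Proposition 4.2 and from adding agents as in Section 2. $\square$

## 5. Conclusion

For MKSP and QKSP with three or more agents, the factor $\epsilon^{-K}$ in the FPTAS of [10] can be replaced by $\epsilon^{-3/2}$, and pure DP cannot lower this exponent further. Exact solution separates the two problems: the optimal exponent grows with $K$ for MKSP, but stops at 3 for QKSP. The following questions remain.

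- Can an algorithm that branches on the weights, or uses algebraic operations, achieve an exponent below $3/2$? Our lower bounds do not exclude this.
- Can the factor $\sum_kn_k^2$ in Theorem 3.1 be made nearly linear? Our hard instances have too few items to say anything about this factor.

## Appendix: Proof of Lemma 4.1

Put $\ell:=2\lceil\log_{4/3}P\rceil$, $t:=2\ell$ and $c_0:=2^{54}$. Draw $\nu=24\ell$ profits independently and uniformly from the integers in $(P/2,P]$.

Fix $\ell$ positions and reveal their profits one at a time. Let $f$ be the distribution of a uniformly random subset sum of the profits revealed so far, and put $Q:=\sum_af(a)^2$. Initially $Q=1$. Revealing a profit $p$ replaces $Q$ by $(Q+r(p))/2$, where
$$r(p):=\sum_af(a)f(a-p)\le Q.$$
Thus $Q$ never increases. Since $\sum_pr(p)\le1$, the conditional expectation of $r(p)$ is at most $2/P$.

Call a step *bad* if $Q>c_0/P$ and $r(p)>Q/2$. By Markov's inequality, each step is bad with conditional probability at most $4/c_0$.

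Suppose that the final $Q$ exceeds $c_0/P$. Then every step that is not bad multiplies $Q$ by at most $3/4$. Since $(3/4)^{\ell/2}\le1/P$, at least $\ell/2$ steps are bad. This has probability at most $2^\ell(4/c_0)^{\ell/2}=2^{-25\ell}$. There are at most $2^{24\ell}$ choices of positions, so some list has $Q\le c_0/P$ for every sublist of length $\ell$.

Finally, a sublist of length at least $t$ contains two disjoint sublists of length $\ell$. Let $f$ and $g$ be their subset-sum distributions, and condition on the choices outside them. By the Cauchy–Schwarz inequality, any given total has probability at most $\|f\|_2\|g\|_2\le c_0/P$. $\square$
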